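\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\step}[1]{\medskip\noindent\emph{\textbf{#1}}}

\begin{document}

\title[Decay rates for KP-II on large squares]{Decay rates for the linear Kadomtsev--Petviashvili II equation on large squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

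\begin{abstract}
We study the linear KP-II equation on the square $(0,L)^2$ with Dirichlet conditions and the boundary feedback $u_x(L,y,t)=-\alpha u_x(0,y,t)$, $|\alpha|<1$. Capistrano-Filho, Gallego and Mu\~noz obtained exponential decay of the energy when $L$ avoids a discrete set of critical lengths, with an explicit rate for $L<\sqrt3$. We show that for every large $L$ and every such gain $\alpha$ the rate is at most $CL^{-4}$, where $C$ is an absolute constant. The exponent is sharp: for fixed $\alpha$ and $\gamma>0$, the rate is at least $L^{-4-\gamma}$ outside a set of lengths of density zero. We also give a quantitative rate for every noncritical $L\geq1$, which has the right order as $L$ tends to a given critical length. The proof of sharpness reduces a resolvent estimate to counting lattice points near a quartic cone.
\end{abstract}

\maketitle

\section{Introduction}

The Korteweg--de Vries (KdV) equation describes long waves of small amplitude that travel in one direction. Kadomtsev and Petviashvili \cite{KP} allowed such waves to vary slowly in a transverse variable. When surface tension is weak, their model is the KP-II equation
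\[
u_t+u_x+uu_x+u_{xxx}+\partial_x^{-1}u_{yy}=0 .
\]
On a bounded domain, with suitable boundary conditions, the linear parts of both equations lose energy through the boundary. For some sizes of the domain, called critical, certain waves lose no energy at all. This paper is about the speed at which energy leaves a large domain whose size is not critical.

\subsection{Problem setting}
Let $\Omega=(0,L)\times(0,L)$ and $-1<\alpha<1$. We consider the closed-loop system of \cite{CGM},
\begin{equation}\label{eq:KP}
\begin{cases}
u_t+u_x+u_{xxx}+\partial_x^{-1}u_{yy}=0, & (x,y)\in\Omega,\ t>0,\\
u=0, & (x,y)\in\partial\Omega,\ t>0,\\
u_x(L,y,t)=-\alpha u_x(0,y,t), & y\in(0,L),\ t>0,\\
u(\cdot,\cdot,0)=u_0\in L^2(\Omega),
\end{cases}
\end{equation}
where $\partial_x^{-1}v(x)=-\int_x^Lv(x')\,dx'$. Its energy $E(t)=\frac12\int_\Omega u^2\,dx\,dy$ is nonincreasing. The optimal decay rate is
\[
\omega_\alpha(L)=\sup\big\{\nu\ge0:\ \exists M\ \text{such that } E(t)\le Me^{-\nu t}E(0)\text{ for all }u_0\text{ and }t\ge0\big\}.
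\]
One might hope to get a good rate by keeping $L$ away from the critical lengths and adjusting the gain $\alpha$ to $L$. This suggests two questions.

\medskip
\noindent\emph{\textbf{Problem A:} How large can $\omega_\alpha(L)$ be on a large square?}

\medskip
\noindent\emph{\textbf{Problem B:} What rate can be guaranteed for a typical length, and what rate for an arbitrary noncritical length?}

\subsection{Background}
Rosier \cite{Rosier} discovered the critical lengths $2\pi\sqrt{(k^2+kl+l^2)/3}$, $k,l\ge1$, of the linear KdV equation. He extended an eigenfunction with vanishing traces by zero, and used the fact that its Fourier transform is entire. Exponential decay at the other lengths was proved in \cite{PVZ} by a compactness argument. Krieger and Xiang \cite{KX} made the underlying observability inequality constructive. Recently Niu and Xiang \cite{NX} proved that the KdV decay rate has order $|L-L_*|^2$ as $L$ tends to a fixed critical length $L_*$. Their constants depend on $L_*$.

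For \eqref{eq:KP}, Capistrano-Filho, Gallego and Mu\~noz \cite{CGM} adapted Rosier's argument and found a discrete critical set $\cR$, whose smallest element is $50\pi$. They give two stabilization results. The first is exponential decay for $L\notin\cR$, with no information on the rate. The second is an explicit rate for $L<\sqrt3$, from a Lyapunov functional. Gallego and Mu\~noz \cite{GM} studied a different system, with a second feedback on a horizontal side, again by compactness. We know of no earlier quantitative bound for $\omega_\alpha(L)$ at large noncritical lengths, from above or from below.

\subsection{Notations and main results}
We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Unless stated otherwise, these constants do not depend on $L$ or on the transverse frequency. The distance from $t\in\R$ to $\Z$ is $\|t\|_\Z$. For $\zeta\in\R^4\setminus\{0\}$ put
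\[
\ell(\zeta)=\sqrt2\,\pi|\zeta|,\qquad \Phi(\zeta)=-\frac{8\zeta_1\zeta_2\zeta_3\zeta_4}{|\zeta|^2},
\]
and let $\phi=\sqrt\Phi$ where $\Phi>0$. Let
\[
\cZ=\Big\{\zeta\in\R^4:\ \sum_j\zeta_j=0,\quad \zeta_i-\zeta_j\in\Z\ \text{ for all }i,j,\quad -\tfrac12<\zeta_1<\zeta_2<\zeta_3\Big\}.
\]
The critical set is
\begin{equation}\label{eq:R}
\cR=\big\{\ell(\zeta):\ \zeta\in\cZ,\ \Phi(\zeta)=n^2\text{ for some integer }n\ge1\big\}.
\end{equation}
The parameters $(m_1,m_2,m_3)$ of \cite{CGM} are, up to reversal, the gaps $\zeta_3-\zeta_2$, $\zeta_2-\zeta_1$, $\zeta_1-\zeta_4$. For instance, $\zeta=(5,10,15,-30)$ gives $L=50\pi$ and $n=12$.

Our first result concerns Problem A. It holds at every large length and is uniform in the gain.

\begin{theorem}[Slow decay on every large square]\label{th:slow}
There are absolute constants $C,L_0>0$ such that, for every $L\ge L_0$ and every $\alpha\in(-1,1)$, system \eqref{eq:KP} has a nonzero real solution with
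\[
E(t)\ge\tfrac12\,e^{-Ct/L^4}E(0),\qquad t\ge0 .
\]
In particular, $\omega_\alpha(L)\le CL^{-4}$.
\end{theorem}

The second result shows that the exponent $4$ cannot be increased, and that it is the true exponent for most lengths.

\begin{theorem}[Sharpness for most lengths]\label{th:most}
Fix $\alpha\in(-1,1)$ and $\gamma\in(0,1)$. There is a measurable set $\cE\subset[1,\infty)$, with
\[
|\cE\cap[1,X]|\le C(\alpha,\gamma)X^{1-\gamma/3}\qquad\text{for all }X\ge1,
\]
such that for $L\in[1,\infty)\setminus\cE$ every solution of \eqref{eq:KP} satisfies
\[
E(t)\le e^{\pi}e^{-t/L^{4+\gamma}}E(0),\qquad t\ge0 .
\]
\end{theorem}

Thus $L^{-4-\gamma}\le\omega_\alpha(L)\le CL^{-4}$ for all large $L\notin\cE$. An exceptional set is unavoidable, because $\omega_\alpha$ tends to zero at each point of $\cR$. The third result covers the exceptional lengths too.

\begin{theorem}[A rate for every noncritical length]\label{th:all}
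Fix $\alpha\in(-1,1)$. There is $c=c(\alpha)>0$ such that for every $L\ge1$ every solution of \eqref{eq:KP} satisfies
\[
E(t)\le e^{\pi}e^{-\nu t}E(0),\qquad \nu=c\min\big\{L^{-11},\,L^{-3}\dist(L,\cR)^2\big\}.
\]
Moreover, for each $L_*\in\cR$ we have $\omega_\alpha(L)\asymp|L-L_*|^2$ for $L$ near $L_*$, with constants depending on $\alpha$ and $L_*$.
\end{theorem}

The last assertion is the KP-II counterpart of the rate found in \cite{NX}. We do not claim that the exponent $11$ is optimal.

Here is the idea behind Theorem \ref{th:slow}. A wave packet that fills the square and has almost zero group velocity loses energy at a rate $O(L^{-3})$. At the boundary it is coupled to two fast waves. The transverse frequency $n$ is a free integer, and for every large $L$ some $n\asymp L^{3/4}$ makes the dissipated traces nearly cancel. This gains a further factor $L^{-1}$.

For Theorem \ref{th:most} we must show that a much better cancellation is rare. A quantitative form of the Fourier argument of \cite{Rosier,CGM} attaches to each slow quasimode a point $\zeta\in\cZ$ with $\ell(\zeta)$ close to $L$ and $\Phi(\zeta)$ close to $n^2$. These are two conditions, and $L$ is the only continuous parameter. So we need to count lattice points near the quartic cone $\Phi(\zeta)=n^2$, uniformly up to its degenerate directions. The function $\phi$ turns out to be concave, which lets us use a theorem of Andrews \cite{Andrews} in one range. In the other range we count points near a plane curve, by the method of Eskin, Margulis and Mozes \cite{EMM}. Our proofs do not rely on the theorems of \cite{CGM}.

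\subsection{Outline of the paper}
Section \ref{sec:wp} reduces \eqref{eq:KP} to a family of one-dimensional operators. Section \ref{sec:spec} constructs the slow eigenvalue and describes the slow quasimodes. Section \ref{sec:count} contains the lattice point count. The three theorems are proved in Section \ref{sec:proofs}. Section \ref{sec:final} gives a consequence for open-loop controls and lists some open issues.

\section{Well-posedness and transverse modes}\label{sec:wp}

\subsection{The semigroup}
Let $\varphi_n(y)=\sqrt{2/L}\sin(n\pi y/L)$ and $\mu=(n\pi/L)^2$, $n\ge1$. We work in the complex space $L^2(0,L)$, with norm $\|\cdot\|$, and write $P=\partial_x^{-1}p$. The coefficient of $\varphi_n$ in a solution of \eqref{eq:KP} evolves under the operator
\begin{gather*}
\cA_np=-p'-p'''+\mu P,\\
D(\cA_n)=\{p\in H^3(0,L):\ p(0)=p(L)=0,\ p'(L)=-\alpha p'(0)\}.
\end{gather*}
For $p\in D(\cA_n)$, integration by parts gives the two usual multiplier identities
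\begin{align}
-2\re\langle\cA_np,p\rangle&=(1-\alpha^2)|p'(0)|^2+\mu|P(0)|^2,\label{eq:energy}\\
-2\re\langle\cA_np,xp\rangle&=3\|p'\|^2+\mu\|P\|^2-\|p\|^2-L\alpha^2|p'(0)|^2.\label{eq:kato}
\end{align}
The differential part of $\cA_n$ is closed, and both it and its adjoint are dissipative. The nonlocal part is bounded and dissipative. Hence $\cA_n$ generates a contraction semigroup, and it has compact resolvent. The solution of \eqref{eq:KP} with $u_0=\sum p_n\varphi_n$ is $u=\sum(e^{t\cA_n}p_n)\varphi_n$.

\begin{theorem}[Wei {\cite[Theorem 1.3]{Wei}}]
Let $\cA$ generate a contraction semigroup on a complex Hilbert space. Suppose that $\|(i\sigma-\cA)p\|\ge\Psi\|p\|$ for all $\sigma\in\R$ and $p\in D(\cA)$. Then $\|e^{t\cA}\|\le e^{\pi/2-\Psi t}$ for $t\ge0$.
\end{theorem}

Accordingly, we set
\[
\Psi(L)=\inf\big\{\|(i\sigma-\cA_n)p\|:\ n\ge1,\ \sigma\in\R,\ p\in D(\cA_n),\ \|p\|=1\big\}.
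\]
Every solution of \eqref{eq:KP} then satisfies
\begin{equation}\label{eq:wei}
E(t)\le e^{\pi}e^{-2\Psi(L)t}E(0).
\end{equation}

\subsection{The characteristic polynomial}
The equation $\cA_np=i\sigma p$ reads $P''''+P''+i\sigma P'-\mu P=0$. It is solved by $P=e^{ikx}$ when $k$ is a root of
\begin{equation}\label{eq:Q}
Q(k)=k^4-k^2-\sigma k-\mu .
\end{equation}
Four numbers $\kappa_1,\dots,\kappa_4$ are the roots of such a polynomial, for some $\sigma\in\mathbb C$, exactly when $\sum\kappa_j=0$, $\sum\kappa_j^2=2$ and $\prod\kappa_j=-\mu$. The classical formula for the quadratic invariant of a quartic gives
\begin{multline}\label{eq:inv}
2(1-12\mu)=(\kappa_1-\kappa_2)^2(\kappa_3-\kappa_4)^2+(\kappa_1-\kappa_3)^2(\kappa_2-\kappa_4)^2\\+(\kappa_2-\kappa_3)^2(\kappa_1-\kappa_4)^2 .
\end{multline}
If the roots are simple, then
\begin{equation}\label{eq:lagrange}
\sum_j\frac{\kappa_j^l}{Q'(\kappa_j)}=0\quad(l=0,1,2),\qquad\sum_j\frac{\kappa_j^3}{Q'(\kappa_j)}=1 .
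\end{equation}
If they are real, the vector $\xi$ with coordinates $\xi_j=L\kappa_j/2\pi$ satisfies
\begin{equation}\label{eq:xi}
\ell(\xi)=L,\qquad\Phi(\xi)=n^2 .
\end{equation}

\section{Spectral analysis}\label{sec:spec}

\subsection{A slow eigenvalue}
All constants in this subsection are absolute.

\begin{proposition}\label{pr:slow}
For all large $L$ and all $\alpha\in(-1,1)$ there are $n\asymp L^{3/4}$, $\lambda\in\mathbb C$ and $p\in D(\cA_n)\setminus\{0\}$ such that
\[
\cA_np=\lambda p,\qquad 0\le-\re\lambda\lesssim L^{-4},\qquad\Big|\int_0^Lp^2\,dx\Big|\le\tfrac13\|p\|^2 .
\]
\end{proposition}

\begin{proof}
\step{First step: choice of $n$.} For small $r>0$ put
\[
k_*=\tfrac13\big(\sqrt{3-2r^2}-r\big),\qquad s=2k_*+r,\qquad\mu(r)=rk_*^2s .
\]
Then $3k_*^2+2k_*r+r^2=1$, so $r,k_*,k_*,-s$ are the roots of a polynomial \eqref{eq:Q} with $\mu=\mu(r)=k_*^2(1-3k_*^2)$. Consider the phases
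\[
\vartheta_1=L(k_*+s)=L\sqrt{3-2r^2},\qquad\vartheta_2=L(k_*-r)=\tfrac13(\vartheta_1-4Lr).
\]
For $r\asymp L^{-1/2}$, the derivatives of $\vartheta_1$, $\vartheta_2$ and $L\sqrt{\mu(r)}$ with respect to $r$ have sizes $L^{1/2}$, $L$ and $L^{5/4}$.

We adjust $r$ three times. First choose $r$ so that $\vartheta_1=j_1\pi\in[\sqrt3L-4\pi,\sqrt3L-2\pi]$ with $j_1$ odd. Then $r\asymp L^{-1/2}$. Next move $r$ by $O(L^{-1})$ so that $\vartheta_2=j_2\pi$, with $j_2$ odd and $j_1-3j_2\equiv2\pmod4$. Finally move $r$ by $O(L^{-5/4})$ so that $n=L\sqrt{\mu(r)}/\pi$ is an integer. Now $\mu\asymp L^{-1/2}$, $n\asymp L^{3/4}$, and
\[
\vartheta_1=j_1\pi+O(L^{-1/2}),\qquad\vartheta_2=j_2\pi+O(L^{-1/4}).
\]
Put $w_*=-e^{-ik_*L}$. Since $4Lr=\vartheta_1-3\vartheta_2$, we obtain
\begin{equation}\label{eq:phases}
e^{isL}=w_*+O(L^{-1/2}),\quad e^{-irL}=w_*+O(L^{-1/4}),\quad w_*=\pm i+O(L^{-1/4}).
\end{equation}

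\step{Second step: splitting the double root.} For complex $z$ with $|z-\pi|\le1$ put $h=z/L$. By the implicit function theorem, the equation $(\kappa^2-h^2)(1-3\kappa^2-h^2)=\mu$ has a solution $\kappa=k_*+O(L^{-2})$ that is holomorphic in $z$. The polynomial
\[
Q(k)=\big((k-\kappa)^2-h^2\big)q(k),\qquad q(k)=k^2+2\kappa k+3\kappa^2+h^2-1,
\]
has the form \eqref{eq:Q} for some complex $\sigma$. Its roots are
\[
\kappa_1=r+O(L^{-2}),\quad\kappa_2=\kappa-h,\quad\kappa_3=\kappa+h,\quad\kappa_4=-s+O(L^{-2}).
\]
We have $|Q'(\kappa_1)|\asymp|Q'(\kappa_4)|\asymp1$, $Q'(\kappa\pm h)=\pm2hq(\kappa\pm h)$ and $q(\kappa)=1+o(1)$. For $b\in\mathbb C$ define
\begin{equation}\label{eq:ansatz}
P(x)=\sum_j\frac{1+b(\kappa_j-\kappa)}{Q'(\kappa_j)}e^{i\kappa_j(x-L)},\qquad p=P' .
\end{equation}
By \eqref{eq:lagrange}, $P(L)=p(L)=0$ and $p'(L)=-b$. Also $-p'-p'''+\mu P=i\sigma p$. For a polynomial $f(k)$ write
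\[
[f]=\sum_j\frac{f(\kappa_j)w_j}{Q'(\kappa_j)},\qquad w_j=e^{-i\kappa_jL},
\]
and let $H_l=[k(k-\kappa)^l]$. Then
\[
p(0)=i(H_0+bH_1),\qquad p'(0)=-(H_1+bH_2)-\kappa(H_0+bH_1).
\]
Uniformly in $z$,
\[
H_0=-iL\,\frac{\kappa e^{-i\kappa L}}{q(\kappa)}\,\frac{\sin z}{z}+O(1),\qquad H_1=O(1),\qquad H_2=w_4+O(L^{-1/2}).
\]
By \eqref{eq:phases}, $H_2=\pm i+o(1)$. Since $\alpha$ is real, $|1+\alpha H_2|\ge\frac12$ uniformly in $\alpha$. Take $b=-\alpha H_1/(1+\alpha H_2)=O(1)$. By Rouch\'e's theorem, $H_0+bH_1$ vanishes at some $z=\pi+O(L^{-1})$. Fix this $z$. Then
\[
p(0)=0,\qquad p'(0)=-\frac{H_1}{1+\alpha H_2},\qquad p'(L)=-\alpha p'(0).
\]
So $p\in D(\cA_n)$ and $\cA_np=\lambda p$ with $\lambda=i\sigma$.

\step{Third step: the traces.} We now have $w_2,w_3=w_*+O(L^{-1})$, $w_4=w_*+O(L^{-1/2})$ and $w_1=w_*+O(L^{-1/4})$. If $\deg f\le2$, then \eqref{eq:lagrange} allows us to replace $w_j$ by $w_j-w_*$ in $[f]$. If in addition $f$ has bounded coefficients and $f(\kappa)=0$, then all the quotients $f(\kappa_j)/Q'(\kappa_j)$ are bounded. Hence
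\[
|[f]|\lesssim L^{-1/2}+|f(\kappa_1)|L^{-1/4}.
\]
Taking $f=k(k-\kappa)$ gives $|p'(0)|\lesssim|H_1|\lesssim L^{-1/2}$. Since $p(0)=0$, we have $\kappa P(0)=-[(k-\kappa)(1+b(k-\kappa))]$, so $|P(0)|\lesssim L^{-1/4}$. Therefore \eqref{eq:energy} yields
\[
0\le-2\re\lambda\,\|p\|^2\lesssim L^{-1}.
\]
On the other hand, the terms $j=2,3$ dominate in \eqref{eq:ansatz}. Uniformly on $[0,L]$,
\[
p(x)=c_*Le^{ik_*x}\sin(\pi x/L)+O(1),\qquad|c_*|\asymp1 .
\]
Thus $\|p\|^2\asymp L^3$, while one integration by parts gives $\int_0^Lp^2\,dx=O(L^2)$. The proposition follows.
\end{proof}

\subsection{Slow quasimodes come from lattice points}
Every $\zeta\in\cZ$ lies in $(\frac14\Z)^4$, so $\zeta_1\ge-\frac14$ and $\zeta_2\ge\frac34$. Define the relative gaps
\[
t_1=\frac{\zeta_2-\zeta_1}{\zeta_2},\qquad t_2=\frac{\zeta_3-\zeta_2}{\zeta_3},\qquad\tau=\min(t_1,t_2),\qquad\rho=\max(t_1,t_2).
\]
They satisfy $|\zeta|^{-1}\le\tau\le\rho\le\frac43$. In this subsection the constants may depend on $\alpha$.

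\begin{proposition}\label{pr:match}
There is $c_0=c_0(\alpha)>0$ with the following property. Let $L\ge1$, $n\ge1$ and
\[
d=\min\big\{1,\ |1-12\mu|^{1/2}+L^{-1}\big\},\qquad0<\eps\le c_0d/L .
\]
Suppose that $\|(i\sigma-\cA_n)p\|\le\eps^2/L$ for some $\sigma\in\R$ and some $p\in D(\cA_n)$ with $\|p\|=1$. Then there is $\zeta\in\cZ$ with $|\zeta|\asymp L$ and $\delta:=\eps/(\tau\rho)\lesssim\eps L/d$, such that
\begin{enumerate}
\item[(a)] $|L-\ell(\zeta)|\lesssim\delta$ and $|n^2-\Phi(\zeta)|\lesssim\delta\zeta_2^2/n$;
\item[(b)] if $\zeta_1\ge1$, then $|n-\phi(\zeta)|\lesssim\delta\zeta_2/\zeta_1$;
\item[(c)] if $\rho\le\frac14$, then $\zeta_1\ge1$, $\zeta_1\asymp L$ and $|L-n\ell(\zeta)/\phi(\zeta)|\lesssim\rho^2\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $f=(i\sigma-\cA_n)p$ and $\eta=\eps^2/L$. After a complex conjugation we may assume $\sigma\le0$. The implied constants below do not depend on $c_0$, which is chosen last.

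\step{First step: a priori bounds.} By \eqref{eq:energy},
\begin{equation}\label{eq:traces}
|p'(0)|+\sqrt\mu\,|P(0)|\lesssim\sqrt\eta .
\end{equation}
Then \eqref{eq:kato} gives $3\|p'\|^2+\mu\|P\|^2\le1+O(\eps^2)\le2$. Since $1=-\langle P,p'\rangle\le\|P\|\|p'\|$, it follows that $\mu\le\frac13$. Since $p\in H_0^1(0,L)$ and $\|p'\|\le1$, cutting off and mollifying at a small fixed scale gives $\psi\in C_0^\infty(0,L)$ with $\|p-\psi\|\le\frac12$ and $\|\psi\|_{H^2}\lesssim1$. The identity
\[
i\sigma\langle p,\psi\rangle=\langle f-p'+\mu P,\psi\rangle-\langle p',\psi''\rangle
\]
shows that $|\sigma|\lesssim1$. So the roots of $Q$ are bounded.

By Descartes' rule, $Q$ has exactly one negative root $\kappa_4$, and $\kappa_4<-1$. Since $Q'(\kappa_4)=3\kappa_4^3-\kappa_4+\mu/\kappa_4\le-2$, the other roots are at distance $\asymp1$ from $\kappa_4$. Label them so that $|\kappa_1|\le|\kappa_2|\le|\kappa_3|$. Their sum is $-\kappa_4$, and therefore
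\begin{equation}\label{eq:sizes}
|\kappa_3|\asymp1,\qquad|\kappa_1\kappa_2|\asymp\mu,\qquad|\kappa_2|\gtrsim\sqrt\mu\ge\pi/L .
\end{equation}
There is at most one pair of nonreal roots, and its modulus is at least $|\kappa_2|$.

\step{Second step: a lower bound for $p''(L)$.} Let $\hat p(k)=\int_0^Le^{-ikx}p\,dx$, $a=p''(0)$ and $b=p''(L)$. For complex $k\neq0$, integration by parts gives
\begin{equation}\label{eq:F}
F(k):=\frac{Q(k)\hat p(k)}{ik}=a-be^{-ikL}+R(k),
\end{equation}
where
\begin{equation}\label{eq:Rk}
R(k)=ikp'(0)\big(1+\alpha e^{-ikL}\big)+\frac{\mu P(0)}{ik}+\hat f(k).
\end{equation}
If $|k|\lesssim1$ and $\im k\le3/L$, then $|\hat f(k)|\lesssim\eta\sqrt L=\eps\sqrt\eta$. For such $k$, \eqref{eq:traces} gives
\begin{equation}\label{eq:Rbound}
|R(k)|\lesssim\sqrt\eta\,\big(1+\sqrt\mu/|k|\big).
\end{equation}
In particular $F(\kappa_4)=0$ implies $|a|=|b|+O(\sqrt\eta)$.

At most one root lies in the open upper half-plane. So one of the lines $\im k=1/L$ and $\im k=3/L$ is at distance at least $1/L$ from all the roots. Fix this line.

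\medskip
\noindent\textbf{Claim 1.} Suppose that $1\lesssim\Gamma\lesssim L/d$ and that, on this line,
\begin{equation}\label{eq:Gamma}
\frac{|k|+|k|^2+\sqrt\mu}{|Q(k)|}\lesssim\Gamma\sum_j\frac1{|k-\kappa_j|}.
\end{equation}
Then $\sqrt\eta\lesssim\eps\Gamma|b|$.

\medskip
Indeed, on the line, \eqref{eq:F} gives
\[
|\hat p(k)|\lesssim\big(|a|+|b|+\sqrt\eta+|\hat f(k)|\big)\,\Gamma\sum_j|k-\kappa_j|^{-1}.
\]
The last sum is $O(L)$, and its $L^2$ norm on the line is $O(\sqrt L)$. By Plancherel's theorem,
\[
1\lesssim\Gamma\sqrt L\,(|b|+\sqrt\eta)+\Gamma L\eta\lesssim\Gamma\sqrt L\,|b|+\eps\Gamma .
\]
As $\eps\Gamma\lesssim c_0$, the last term can be absorbed. This proves the claim.

We first apply it with $\Gamma=L/d$. Inequality \eqref{eq:Gamma} is clear when $k$ is large or close to $\kappa_4$. For the remaining $k$, each of the distances $|k-\kappa_j|$, $j\le3$, is at least $1/L$, and by \eqref{eq:inv} the largest of them is $\gtrsim d$. So \eqref{eq:Gamma} holds, and
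\begin{equation}\label{eq:b}
\sqrt\eta\lesssim c_0|b| .
\end{equation}

\step{Third step: the roots are real and separated.} Let $\kappa$ be a root with $\im\kappa<0$. From $F(\kappa)=0$, \eqref{eq:sizes}, \eqref{eq:Rbound} and \eqref{eq:b} we get $|e^{-i\kappa L}|=1+O(c_0)$. So all the roots have imaginary part $O(c_0/L)$.

Now let $\kappa\in\{\kappa_2,\kappa_3\}$, and fix a small $c_1>0$ independent of $c_0$. On the disc $|k-\kappa|\le2c_1/L$ we have $|k|\gtrsim\sqrt\mu$, and hence $|R|\lesssim c_0|b|$. By Cauchy's estimate, for $|k-\kappa|\le c_1/L$,
\[
\frac{F'(k)}{iLbe^{-i\kappa L}}=e^{-i(k-\kappa)L}+O(c_0/c_1).
\]
The right side has positive real part. So $\kappa$ is the only zero of $F$ in this smaller disc, and it is simple. But $F$ vanishes at each root of $Q$ to at least the same order as $Q$. Hence the roots are simple and at least $c_1/L$ apart. For small $c_0$ this excludes a conjugate pair, and so
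\[
0<\kappa_1<\kappa_2<\kappa_3 .
\]

We apply Claim 1 again, now with
\[
\Gamma=\frac{\kappa_2}{(\kappa_2-\kappa_1)(\kappa_3-\kappa_2)} .
\]
Both gaps are $\gtrsim1/L$ and the larger one is $\gtrsim d$, so $1\lesssim\Gamma\lesssim L/d$. By partial fractions, \eqref{eq:Gamma} follows from the bounds $(|\kappa_j|+\sqrt\mu)/|Q'(\kappa_j)|\lesssim\Gamma$. These hold for $j=1,2$ because $\sqrt\mu\lesssim\kappa_2$, for $j=3$ because $(\kappa_2-\kappa_1)/\kappa_2\le(\kappa_3-\kappa_1)/\kappa_3$, and trivially for $j=4$. Thus
\begin{equation}\label{eq:b2}
\sqrt\eta\lesssim\delta'|b|,\qquad\text{where }\delta':=\eps\Gamma\lesssim\eps L/d\le c_0 .
\end{equation}

\step{Fourth step: rounding.} Let $\xi_j=L\kappa_j/2\pi$ and $w_j=e^{-i\kappa_jL}$. By \eqref{eq:sizes}, $\xi_1\xi_2\asymp n^2$. Choose $e_j\in[-\frac12,\frac12]$ with $e_j\equiv\xi_j-\xi_2\pmod1$, so that $|w_j-w_2|\asymp|e_j|$. Since $F(\kappa_j)=0$,
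\begin{equation}\label{eq:diff}
b(w_j-w_2)=R(\kappa_j)-R(\kappa_2).
\end{equation}
With \eqref{eq:Rbound} and \eqref{eq:b2}, this gives
\begin{equation}\label{eq:e}
e_2=0,\qquad|e_3|+|e_4|\lesssim\delta',\qquad|e_1|\lesssim\delta'\sqrt{\xi_2/\xi_1}\asymp\delta'\xi_2/n .
\end{equation}
Define $\zeta_j=\xi_j-e_j+\frac14\sum_ie_i$. The coordinates of $\zeta$ have sum zero and integer differences. Moreover $|\xi-\zeta|\le|e|$, and $|\xi_j-\zeta_j|\le\frac38+O(c_0)$ for all $j$. In particular $\zeta_1>-\frac12$.

Both gaps $\xi_3-\xi_2$ and $\xi_2-\xi_1$ exceed $\frac12$. Otherwise such a gap, which is at least $c_1/2\pi$, would equal $|e_3|$ or $|e_1|$. The first possibility contradicts \eqref{eq:e}. So does the second, because $\xi_2-\xi_1\le\frac12$ and $\xi_1\xi_2\gtrsim1$ force $\xi_1\asymp\xi_2$. Hence $\zeta\in\cZ$, and the corresponding gaps of $\zeta$ and $\xi$ are comparable. Also $\zeta_2\asymp\xi_2$ and $\zeta_3\asymp\xi_3\asymp L$. It follows that $\Gamma\asymp1/(\tau\rho)$ and $\delta'\asymp\delta$.

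Since $\sum\xi_j=0$ and $|e|\le1$, \eqref{eq:e} gives
\[
|\xi|^2-|\zeta|^2=2\sum_j\xi_je_j-|\xi-\zeta|^2=O(\delta L).
\]
On the segment from $\xi$ to $\zeta$ we have $|\nabla\Phi|\lesssim\zeta_2$, so $|\Phi(\xi)-\Phi(\zeta)|\lesssim\delta\zeta_2^2/n$. By \eqref{eq:xi}, this proves (a). If $\zeta_1\ge1$, then $n^2\asymp\zeta_1\zeta_2$, and (b) follows from (a).

Finally suppose $\rho\le\frac14$. Then $\zeta_1\ge3$ and $\zeta_1\ge\frac9{16}\zeta_3$. So $\kappa_1\asymp1$ and $\kappa_3-\kappa_1\asymp\rho\gtrsim1/L\ge\eps$. For $j=1,3$, formula \eqref{eq:Rk} gives
\[
|R(\kappa_j)-R(\kappa_2)|\lesssim\sqrt\eta\,\big(\rho+|w_j-w_2|\big).
\]
By \eqref{eq:b2} and \eqref{eq:diff}, we can improve \eqref{eq:e} to $|e_1|+|e_3|\lesssim\rho\delta$. Apply \eqref{eq:inv} to $\sqrt2\,\xi/|\xi|$ and to $\sqrt2\,\zeta/|\zeta|$, and subtract. The differences $\xi_i-\xi_j$ with $i,j\le3$ are $O(\rho L)$, and they change by $O(\rho\delta)$ when $\xi$ is replaced by $\zeta$. The factors $(\xi_j-\xi_4)^2/|\xi|^4$ are $O(L^{-2})$ and change by $O(\delta L^{-3})$. Hence
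\[
\Big|\frac{n^2}{L^2}-\frac{\phi(\zeta)^2}{\ell(\zeta)^2}\Big|\lesssim\frac{\rho^2\delta}{L}.
\]
Both quotients on the left are $\asymp1$, and (c) follows.
\end{proof}

\section{Counting nearly critical configurations}\label{sec:count}

The aim of this section is the following estimate.

\begin{proposition}\label{pr:count}
Let $K\ge1$, $\beta>0$ and $X\ge2$. Let $\cZ(X)$ be the set of $\zeta\in\cZ$ with $X/K\le|\zeta|\le KX$ such that either $\zeta_1<1$, or $\zeta_1\ge1$ and
\[
\|\phi(\zeta)\|_\Z\le X^{-3/2}\frac{\zeta_2}{\zeta_1\tau\rho}.
\]
Then
\[
\sum_{\zeta\in\cZ(X)}\frac\rho\tau\le C(K,\beta)X^{5/2+\beta}.
\]
\end{proposition}

\subsection{Concavity}
We regard $\phi$ as a function of $(\zeta_1,\zeta_2,\zeta_3)\in(0,\infty)^3$, with $s=\zeta_1+\zeta_2+\zeta_3=-\zeta_4$. It is symmetric and homogeneous of degree one. For $\zeta_1\le\zeta_2\le\zeta_3$ we have $\phi\asymp\sqrt{\zeta_1\zeta_2}$.

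Select two of the three variables. Let $Y$ be their sum and $m\ge0$ their difference. Let $z=s-Y$ be the third variable, and put $S=z+s$. In the coordinates $(Y,S,m)$,
\begin{equation}\label{eq:phi}
\phi^2=\frac{(S^2-Y^2)(Y^2-m^2)}{S^2+m^2+2Y^2},
\end{equation}
and therefore
\begin{equation}\label{eq:phim}
-\partial_m\phi=\frac{\phi\,m\,(S^2+3Y^2)}{(Y^2-m^2)(S^2+m^2+2Y^2)}\asymp\frac{\phi\,m}{Y^2-m^2}.
\end{equation}
The value of $\phi$ at $m=0$ is $\phi_0(z,s)=sG(z/s)$, where
\[
G(r)=2(1-r)\sqrt{r/\Delta},\qquad\Delta=3-2r+3r^2 .
\]
For $0<r<1$ we have $|G'(r)|\lesssim r^{-1/2}$ and
\begin{equation}\label{eq:G}
-G''(r)=\frac{3G(r)}{4r^2}\cdot\frac{(1-r)^2\Delta+12r(1+r)^2}{\Delta^2}\asymp(1-r)r^{-3/2}.
\end{equation}

\begin{lemma}\label{le:concave}
If $0<\zeta_1\le\zeta_2\le\zeta_3$ and $v_1+v_2+v_3=0$, then
\[
-\nabla^2\phi(\zeta)[v,v]\gtrsim\phi(\zeta)\,|v|^2/s^2 .
\]
\end{lemma}

\begin{proof}
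Select the pair $(\zeta_2,\zeta_3)$. By homogeneity we may take $Y=1$, so that $1<S\le2$ and $0\le m<1$. Put $a=S^2-1$, $b=1-m^2$ and $q=S^2+m^2+2\in(3,7)$. Differentiating \eqref{eq:phi} gives
\begin{gather*}
\frac{\phi_{SS}}\phi=-\frac{(m^2+3)(q+3S^2a)}{a^2q^2},\qquad
\frac{\phi_{mm}}\phi=-\frac{(S^2+3)(q-3m^2b)}{b^2q^2},\\
\frac{\phi_{Sm}}\phi=\frac{Sm(3ab-4q)}{abq^2}.
\end{gather*}
Using $q=4+a-b$, we find
\[
\frac{\phi_{SS}\phi_{mm}-\phi_{Sm}^2}{\phi^2}=\frac{3\big(4q(a-b)^2+abq(16-q)+2a^2b^2\big)}{a^2b^2q^3}\gtrsim\frac1{a^2}+\frac1{b^2}.
\]
Also $-(\phi_{SS}+\phi_{mm})/\phi\asymp a^{-2}+b^{-2}$. So the Hessian of $-\phi$ on the plane $Y=1$ is positive definite. Its least eigenvalue is at least its determinant divided by its trace, which is $\gtrsim\phi$.

Write $v=v'+t(\zeta_1,\zeta_2,\zeta_3)$ with $v'$ parallel to that plane. By homogeneity, the Hessian of $\phi$ annihilates the radial vector, so $\nabla^2\phi[v,v]=\nabla^2\phi[v',v']$. The angle between the positive octant and the plane $v_1+v_2+v_3=0$ is positive, so $|v'|\gtrsim|v|$. The lemma follows.
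\end{proof}

Concavity will be used together with the following result.

\begin{theorem}[Andrews \cite{Andrews}]\label{th:andrews}
Let $j\ge2$. A convex polytope in $\R^j$ with vertices in $\Z^j$ and volume $V>0$ has at most $C_jV^{(j-1)/(j+1)}$ vertices.
\end{theorem}

\subsection{Lattice points near a curve}
For a fixed curve and the lattice $\Z^3$, estimates like the next one are due to Huxley \cite{Huxley}, with refinements in \cite{VV,Huang}. We need a version for skew lattices. We prove it by cutting the cone over the curve into thin boxes, as in \cite{Elkies}, and using the height inequality of \cite{EMM}.

For a lattice $\Lambda\subset\R^3$ of covolume one, let $\lambda_1\le\lambda_2\le\lambda_3$ be its successive minima and $\Lambda^*$ its dual. Put
\[
\hgt(\Lambda)=\lambda_1(\Lambda)^{-1}+\lambda_1(\Lambda^*)^{-1}.
\]
By Minkowski's theorem, $\hgt(\Lambda)\gtrsim1$.

\begin{lemma}\label{le:curve}
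Let $g\in C^2[0,1]$ satisfy $g(0)=g'(0)=0$ and $K_1^{-1}\le|g''|\le K_1$. Let $W>0$, $D\ge1$ and $\beta>0$. The number of $v\in\Lambda$ such that
\[
0<v_1\le W,\qquad0\le v_2\le v_1,\qquad|v_3-v_1g(v_2/v_1)|\le WD^{-2}
\]
is at most $C(K_1,\beta)\big(W^3D^{-2}+D^\beta\hgt(\Lambda)(W+W^2/D)\big)$.
\end{lemma}

\begin{proof}
For an integer $D\ge1$ and $t\in I_D=\{0,\frac1D,\dots,\frac{D-1}D\}$, define
\[
M^g_{D,t}v=\Big(\frac{v_1}D,\ v_2-tv_1,\ D\big(v_3-g(t)v_1-g'(t)(v_2-tv_1)\big)\Big).
\]
We abbreviate this map to $M_t$. It has determinant one, and $\|M_t^{\pm1}\|\le\Pi$ for some $\Pi\asymp D$. Its inverse transpose is
\[
M_t^{-T}v=\big(D(v_1+tv_2+g(t)v_3),\ v_2+g'(t)v_3,\ v_3/D\big).
\]

Let $|v|=1$. If $|v_1|+|v_2|$ is small, the third coordinate gives $|M_tv|\gtrsim1$. Otherwise the first two coordinates give $|M_tv|\gtrsim D^{-1}+|t-t_0|$, for some $t_0\in[0,1]$ independent of $t$. The same argument applies to $M_t^{-T}$, because $|g''|\ge K_1^{-1}$. Hence, for $D\ge2$ and $v\ne0$,
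\begin{equation}\label{eq:vector}
\frac1D\sum_{t\in I_D}\big(|M_tv|^{-1}+|M_t^{-T}v|^{-1}\big)\lesssim\frac{\log D}{|v|}.
\end{equation}

The cross product of two vectors of $\Lambda$ lies in $\Lambda^*$, so $\lambda_1(\Lambda^*)\le\lambda_1\lambda_2$. If $\lambda_2>\Pi^2\lambda_1$, then every $M_t$ maps a shortest vector of $\Lambda$ to a shortest vector of $M_t\Lambda$, and \eqref{eq:vector} bounds the average of $\lambda_1(M_t\Lambda)^{-1}$. Otherwise $\lambda_1(\Lambda^*)\le\Pi^2\lambda_1^2$, and
\[
\lambda_1(M_t\Lambda)^{-1}\le\Pi/\lambda_1\le\Pi^2\lambda_1(\Lambda^*)^{-1/2}\le\lambda_1(\Lambda^*)^{-1}+\Pi^4 .
\]
Arguing in the same way for $\Lambda^*$, we obtain
\begin{equation}\label{eq:margulis}
\frac1D\sum_{t\in I_D}\hgt(M_t\Lambda)\le C_1(\log D)\hgt(\Lambda)+C_1D^4,\qquad C_1=C_1(K_1).
\end{equation}

The function $\tilde g(r)=D^2\big(g(t+r/D)-g(t)-g'(t)r/D\big)$ satisfies the same hypotheses as $g$, and a direct computation gives
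\[
M^g_{DD',\,t+r/D}=M^{\tilde g}_{D',r}\,M^g_{D,t}.
\]
So \eqref{eq:margulis} can be iterated. Fix an integer $D_0$ with $D_0^\beta\ge\max(2,C_1\log D_0)$. For every power $D$ of $D_0$ we get
\begin{equation}\label{eq:avg}
\frac1D\sum_{t\in I_D}\hgt(M_t\Lambda)\le D^\beta\big(\hgt(\Lambda)+C_1D_0^4\big)\lesssim D^\beta\hgt(\Lambda).
\end{equation}

It suffices to prove the lemma for such $D$. If $v$ is counted and $v_2/v_1\in[t,t+1/D]$, then Taylor's formula gives $|M_tv|\lesssim W/D$. The number of nonzero vectors of length at most $r$ in a lattice $\Lambda'$ of covolume one is
\[
\lesssim\frac r{\lambda_1}+\frac{r^2}{\lambda_1\lambda_2}+\frac{r^3}{\lambda_1\lambda_2\lambda_3}\lesssim(r+r^2)\hgt(\Lambda')+r^3,
\]
where the minima are those of $\Lambda'$. Apply this to $\Lambda'=M_t\Lambda$ with $r\asymp W/D$, sum over $t\in I_D$, and use \eqref{eq:avg}.
\end{proof}

\subsection{Proof of Proposition \ref{pr:count}}
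The constants may depend on $K$ and $\beta$. Note that $\zeta_3\asymp s\asymp X$ on $\cZ(X)$. If $\zeta_1<1$, then $\zeta_1$ takes at most five values and $t_1\ge\frac12$. These points contribute
\[
\lesssim\sum_{\zeta_2<\zeta_3}\frac X{\zeta_3-\zeta_2}\lesssim X^2\log X .
\]

\step{First step: dyadic classes.} Let $\zeta_1\ge1$. We say that $\zeta$ has \emph{type I} if $t_1\le\min(t_2,\frac12)$, and then we select the pair $(\zeta_1,\zeta_2)$ in \eqref{eq:phi}. Otherwise $\zeta$ has \emph{type II}, and we select $(\zeta_2,\zeta_3)$. In type II we have $\tau\le t_2\le2\tau$.

Divide the points into $O(\log^4X)$ classes, by fixing the type and the dyadic sizes of $\zeta_1$, $\zeta_2$, $\tau$ and $\rho$. Fix one class, say with $A\le\zeta_1<2A$ and $B\le\zeta_2<2B$, where $A\le B$ are powers of two. From now on $\tau$ and $\rho$ denote their largest values on the class. On the class,
\[
\phi\asymp N:=\sqrt{AB},\qquad\|\phi\|_\Z\le\theta:=\frac{8X^{-3/2}B}{A\tau\rho}.
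\]
Since $\beta$ is arbitrary, it suffices to show that the class has
\begin{equation}\label{eq:goal}
\lesssim X^{5/2+\beta}\,\tau/\rho
\end{equation}
points.

In type I we have $A\asymp B\asymp Y$ and $m\asymp\tau B$. In type II we have $z\asymp A$ and $m\asymp\tau X$, and $B\asymp X$ if $\tau\le\frac14$. Together with \eqref{eq:phim}, this gives the following facts for both types.
\begin{enumerate}
\item[(i)] The pair $(z,s)\in(\frac14\Z)^2$ takes $O(AX)$ values, and $\tau B\gtrsim1$.
\item[(ii)] For fixed $s$, the integer $m$ ranges in an interval of length $O(\tau B)$. If $z$ is also fixed, then $-\partial_m\phi\asymp N\tau/B$ between the extreme values of $m$.
\item[(iii)] If $\tau\le\frac14$, then $|\phi-\phi_0(z,s)|\lesssim N\tau^2$.
\end{enumerate}
By (i),
\begin{equation}\label{eq:main}
\theta\tau ABX\asymp X^{-1/2}B^2/\rho\lesssim X^{-1/2}B^3\tau/\rho\lesssim X^{5/2}\tau/\rho .
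\end{equation}
The class has $O(\tau ABX)$ points, so \eqref{eq:goal} holds if $\theta\ge1$. From now on $\theta<1$.

\step{Second step: the curve $m=0$.} We prove the following.

\medskip
\noindent\textbf{Claim 2.} Let $\tau\le\frac14$ and $X^{-3/2}\lesssim\theta'\lesssim1$. The number of pairs $(z,s)$ that occur in the class and satisfy $\|\phi_0(z,s)\|_\Z\le\theta'$ is
\[
\lesssim\theta'AX+X^{2+\beta}B^{-1/2}.
\]

The ratio $r=z/s$ lies in an interval $[r_0,r_0+l]$ with $l\asymp A/X$. On this interval $r\asymp1$ and $1-r\asymp A/X$ in type I, while $r\asymp A/X$ and $1-r\asymp1$ in type II. By \eqref{eq:G},
\begin{equation}\label{eq:T}
|G''(r)|\asymp\frac{TX}{A^2},\qquad\text{where}\quad T=\begin{cases}A^3/X^2&\text{in type I},\\ \sqrt{AX}&\text{in type II}.\end{cases}
\end{equation}
If $T\le\theta'$, then $A\lesssim X^{2/3}$ in type I and $X\lesssim1$ in type II. In both cases $AX\lesssim X^2B^{-1/2}$, and the claim follows from (i). So assume that $D:=\sqrt{T/\theta'}\ge1$. Put
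\[
g(t)=\frac{KX}T\big(G(r_0+lt)-G(r_0)-G'(r_0)lt\big),
\]
so that $|g''|\asymp1$ on $[0,1]$. Let $\Lambda$ be the image of $(\frac14\Z)^2\times\Z$ under
\[
(s,z,n)\mapsto v=W\Big(\frac s{KX},\ \frac{z-r_0s}{lKX},\ \frac{n-G(r_0)s-G'(r_0)(z-r_0s)}T\Big),
\]
where $W\asymp(AXT)^{1/3}$ is chosen to make the covolume one. Then
\[
v_3-v_1g(v_2/v_1)=W\big(n-\phi_0(z,s)\big)/T,
\]
so Lemma \ref{le:curve} counts our pairs. Its first term is $W^3D^{-2}\asymp\theta'AX$.

The lattice $\Lambda$ has a triangular basis with diagonal entries of sizes $W/X$, $W/A$ and $W/T$. Its dual has a triangular basis with the reciprocal entries. A nonzero vector of such a lattice is at least as long as the least diagonal entry. Thus $\hgt(\Lambda)\lesssim X/W+W/\min(A,T)$. We use the lemma with $\beta/2$ in place of $\beta$. Since $\sqrt T\lesssim D\lesssim X^2$, its second term is
\[
\lesssim X^\beta\Big(X+\frac{W^2}{\min(A,T)}\Big)\Big(1+\frac W{\sqrt T}\Big).
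\]
In type I the two brackets are $O(X^{4/3}A^{-1/3})$ and $O(X^{2/3}A^{-1/6})$. In type II they are $O(X)$ and $O(X^{1/2})$. In both cases their product is $O(X^2B^{-1/2})$, which proves the claim.

\step{Third step: conclusion.} Let $c_2>0$ be a small constant, to be fixed in Case 2.

\medskip
\noindent\textbf{Case 1:} $\theta\ge c_2N/X^2$. In this case
\begin{equation}\label{eq:second}
N\tau^2AX\lesssim\theta\tau^2AX^3\asymp X^{3/2}B\tau/\rho\lesssim X^{5/2}\tau/\rho .
\end{equation}
Fix $(z,s)$. By (ii), $\phi$ comes within $\theta$ of $O(1+N\tau^2)$ integers as $m$ varies, and each of these integers accounts for $O(1+\theta B/(N\tau))$ values of $m$. So the number of points of the class above $(z,s)$ is
\begin{equation}\label{eq:fibre}
\lesssim\min\Big\{\tau B,\ (1+N\tau^2)\Big(1+\frac{\theta B}{N\tau}\Big)\Big\}.
\end{equation}
If $\tau>\frac14$ or $N\tau^2\ge1$, then $N\tau^2\gtrsim1$. By (i), the class then has $O(N\tau^2AX+\theta\tau ABX)$ points.

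Otherwise, by (iii), Claim 2 applies with $\theta'\asymp\theta+N\tau^2$. The number of pairs $(z,s)$ is
\[
\lesssim\theta AX+X^{2+\beta}B^{-1/2}+N\tau^2AX .
\]
Multiply the first two terms by the first bound in \eqref{eq:fibre}, and the last term by the second bound. The class then has
\[
\lesssim\theta\tau ABX+\tau B^{1/2}X^{2+\beta}+N\tau^2AX
\]
points. In both situations \eqref{eq:main} and \eqref{eq:second} give \eqref{eq:goal}.

\medskip
\noindent\textbf{Case 2:} $\theta<c_2N/X^2$. Since $\theta\gtrsim X^{-3/2}/\tau$ and $N\lesssim X$, we have $\tau\gtrsim X^{-1/2}$.

Fix $s$. Let $\zeta\ne\zeta'$ be points of the class with this value of $s$, viewed in $\R^3$. Let $n,n'$ be integers nearest to $\phi(\zeta),\phi(\zeta')$. On the segment joining the two points $\phi\asymp N$, and $|\zeta-\zeta'|\ge\frac14$. By Lemma \ref{le:concave},
\[
n'-n-\nabla\phi(\zeta)\cdot(\zeta'-\zeta)\le2\theta-cN/X^2<0,
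\]
provided that $c_2$ is small. For fixed $s$, $\zeta$ is an affine function of $(z,m)$. So each of the integer points $(4z,m,n)$ is a vertex of their convex hull. The same is then true for any subset of these points.

Cut the range of $z$ into $O(1/\tau)$ intervals of length $\tau A$. We assert that the points above one interval have a convex hull of diameter $O(\tau X)$ and of volume
\[
\lesssim\tau A\cdot\tau B\cdot N\tau^2\lesssim\tau^4X^3 .
\]
For $\tau>\frac14$ this follows from (ii) and $|n|\lesssim N$. For $\tau\le\frac14$ we have $|\partial_z\phi_0|\lesssim N/A$ and, by \eqref{eq:T}, $|\partial_z^2\phi_0|\asymp T/A^2\lesssim N/A^2$. Also $\theta\lesssim N\tau^2$. By (iii), $n$ is therefore within $O(N\tau^2)$ of an affine function of $z$ with slope $O(N/A)$. With (ii), this proves the assertion.

If this hull has positive volume, Theorem \ref{th:andrews} bounds the number of its vertices by $O(\tau^2X^{3/2})$. If it is a polygon, some coordinate projection maps it injectively to a lattice polygon of area $O(\tau^2X^2)$, and the same theorem gives $O((\tau X)^{2/3})$. Otherwise it has at most two vertices. Summing over the intervals and over the $O(X)$ values of $s$, we find that the class has
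\[
\lesssim\tau X^{5/2}+\tau^{-1/3}X^{5/3}\lesssim\tau X^{5/2}
\]
points, because $\tau\gtrsim X^{-1/2}$. This proves \eqref{eq:goal}, and with it Proposition \ref{pr:count}. \qed

\section{Stabilization results for the KP-II equation}\label{sec:proofs}

\subsection{Slow decay}
\begin{proof}[Proof of Theorem \ref{th:slow}]
Take $n,\lambda,p$ from Proposition \ref{pr:slow}. The function $u=\re(e^{\lambda t}p(x))\varphi_n(y)$ solves \eqref{eq:KP}, and
\[
4E(t)=e^{2t\re\lambda}\|p\|^2+\re\Big(e^{2\lambda t}\int_0^Lp^2\,dx\Big).
\]
The right side lies between $\frac23$ and $\frac43$ times $e^{2t\re\lambda}\|p\|^2$. Hence $E(0)>0$ and $E(t)\ge\frac12e^{2t\re\lambda}E(0)$.
\end{proof}

\subsection{The rate for most lengths}
\begin{proof}[Proof of Theorem \ref{th:most}]
By \eqref{eq:wei} and a dyadic summation, it suffices to show that for large $X$ the lengths $L\in[X,2X]$ with $\Psi(L)<L^{-4-\gamma}$ lie in a set of measure $O(X^{1-\gamma/3})$.

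First discard the lengths with $\dist(L,\sqrt{12}\,\pi\Z)\le X^{-\gamma/2}$. They have measure $O(X^{1-\gamma/2})$. For the other lengths and every $n$,
\[
|1-12\mu|=\frac{|L^2-12\pi^2n^2|}{L^2}\ge\frac{X^{-\gamma/2}}L,\qquad\text{so}\qquad\frac dL\gtrsim X^{-3/2-\gamma/4}.
\]
So if $\Psi(L)<L^{-4-\gamma}$ and $X$ is large, Proposition \ref{pr:match} applies with $\eps=L^{-3/2-\gamma/2}$. By (b), the point $\zeta$ that it provides belongs to $\cZ(X)$, for some $K$ depending only on $\alpha$.

Fix $\zeta$ and consider all the lengths that lead to it. If $\rho>\frac14$, then (a) places them in an interval of length $O(X^{-3/2-\gamma/2}\rho/\tau)$. If $\rho\le\frac14$, then (b) and $\delta\lesssim1$ leave $O(1)$ possible values of $n$. For each of these values, (c) gives an interval with the same bound on its length. By Proposition \ref{pr:count} with $\beta=\gamma/6$, the total measure is
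\[
\lesssim X^{-3/2-\gamma/2}\sum_{\zeta\in\cZ(X)}\frac\rho\tau\lesssim X^{1-\gamma/3}.\qedhere
\]
\end{proof}

\subsection{The rate for every length}
\begin{proof}[Proof of Theorem \ref{th:all}]
For the first assertion we may assume that $L\notin\cR$. Put
\[
\eps=c_3\min\{L^{-5},\ L^{-1}\dist(L,\cR)\},
\]
where $c_3=c_3(\alpha)\le c_0$ is small. By \eqref{eq:wei}, it suffices to prove that $\Psi(L)\ge\eps^2/L$. Suppose not. Since $d\ge1/L$, Proposition \ref{pr:match} applies for some $n$ and gives a point $\zeta$.

We have $nd\gtrsim1$, because either $n\ge L/20$ or $12\mu<\frac13$. So (a) gives $|n^2-\Phi(\zeta)|\lesssim\eps L^3$. The integer
\[
32|\zeta|^2\big(n^2-\Phi(\zeta)\big)=2n^2|4\zeta|^2+\prod_j(4\zeta_j)
\]
is therefore $O(\eps L^5)=O(c_3)$, and it vanishes if $c_3$ is small. Thus $\phi(\zeta)=n$, and $\ell(\zeta)\in\cR$ by \eqref{eq:R}. Using (a) if $\rho>\frac14$ and (c) otherwise, we get
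\[
\dist(L,\cR)\le|L-\ell(\zeta)|\lesssim\eps\rho/\tau\lesssim\eps L\le c_3\dist(L,\cR).
\]
For small $c_3$ this is a contradiction.

Now let $L_*=\ell(\zeta)\in\cR$, with $\Phi(\zeta)=n^2$. The set $\cR$ is discrete, so the first assertion gives $\omega_\alpha(L)\gtrsim|L-L_*|^2$ near $L_*$. For the upper bound, take $L=L_*$ and $\kappa_j=2\pi\zeta_j/L_*$. These are the roots of a polynomial \eqref{eq:Q} with real $\sigma$, and all the numbers $e^{-i\kappa_jL_*}$ are equal. By \eqref{eq:lagrange}, formula \eqref{eq:ansatz} with $b=0$ gives an eigenfunction of $\cA_n$ with eigenvalue $i\sigma$.

By \eqref{eq:energy}, any eigenfunction for this eigenvalue has $p'(0)=p'(L)=0$, so it is determined by $p''(L)$. There is no Jordan block, because the semigroup is bounded. Hence $i\sigma$ is a simple eigenvalue. After rescaling to $(0,1)$, the operators $\cA_n$ have a fixed domain and depend analytically on $L$. So the eigenvalue continues to an analytic function $\lambda(L)$; see \cite[Chapter VII]{Kato}. Its real part is nonpositive and vanishes at $L_*$. Therefore $\omega_\alpha(L)\le-2\re\lambda(L)\lesssim|L-L_*|^2$.
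\end{proof}

\section{Final remarks}\label{sec:final}

\subsection{Other controls}
The time scale $L^4$ is not due to the form of the feedback. Replace the third line of \eqref{eq:KP} by $u_x(L,y,t)=h(y,t)$, where $h\in L^2((0,L)\times(0,T))$ is arbitrary. Solutions are understood by transposition.

\begin{proposition}
There is an absolute constant $c>0$ with the following property. For every large $L$ there is a real $u_0$, with $\|u_0\|_{L^2(\Omega)}=1$, such that every control $h$ achieving $\|u(T)\|_{L^2(\Omega)}\le\frac12$ satisfies
\[
T\big(1+\|h\|_{L^2}^2\big)\ge cL^4 .
\]
\end{proposition}

\begin{proof}
Take $n,\lambda,p$ from Proposition \ref{pr:slow} with $\alpha=0$, and put $\eta=-\re\lambda\lesssim L^{-4}$. Let $q(x)=p(L-x)$, normalized so that $\|q\|=1$ and $\|\re q\|\ge1/\sqrt2$. The reflection $x\mapsto L-x$ carries $\cA_n$ to its transpose. So $J(t)=\int_\Omega u\,q\,\varphi_n\,dx\,dy$ satisfies
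\[
J'=\lambda J+q'(L)\int_0^Lh\varphi_n\,dy .
\]
By \eqref{eq:energy}, $|q'(L)|^2\le2\eta$. For $u_0=\varphi_n\re q/\|\re q\|$ we obtain
\[
\tfrac12\ge|J(T)|\ge\tfrac1{\sqrt2}e^{-\eta T}-\sqrt{2\eta T}\,\|h\|_{L^2}.
\]
Hence $\eta T(1+\|h\|_{L^2}^2)\gtrsim1$.
\end{proof}

\subsection{Open issues}
Our results determine the exponent of $\omega_\alpha(L)$ for most lengths, but not its exact order. We leave three questions open.
\begin{itemize}
\item[($\mathcal A$)] Can the factor $L^{-\gamma}$ in Theorem \ref{th:most} be replaced by a negative power of $\log L$, outside a set of density zero?
\item[($\mathcal B$)] Is $\limsup_{L\to\infty}L^4\omega_\alpha(L)$ positive?
\item[($\mathcal C$)] What is the least exponent that can replace $11$ in Theorem \ref{th:all}? By Proposition \ref{pr:match}, this is tied to how close $\phi(\zeta)$, $\zeta\in\cZ$, can come to an integer without being one.
\end{itemize}

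\end{document}
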